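# Near-Optimal Private Learning of Tree-Structured Distributions in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree-structured distributions are a standard model for differentially private (DP) synthetic data. Without privacy, the Chow–Liu algorithm learns one on $n$ variables from $\tilde O(n)$ examples. With privacy, this sample size was, to our knowledge, attainable only in exponential time, while private versions of Chow–Liu lead to bounds of order $n^{3/2}$. We close this gap. We first show that $n^{3/2}$ is unavoidable for every private learner whose error is measured in KL divergence. We then give a polynomial-time $(\varepsilon,\delta)$-DP algorithm with squared Hellinger error $\tilde O(nk^2/(\varepsilon m))$ from $m$ examples over an alphabet of size $k$. The tree is unknown, and nothing is assumed about its degrees or parameters. The rate is optimal in $n,k,\varepsilon,m$ up to logarithmic factors. The algorithm, like that of Nock and Henecka, improves a model greedily with the exponential mechanism. It penalizes its criterion so that progress pays for sensitivity. Its analysis rests on a new exchange theorem for spanning trees.

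## 1 Introduction

Many estimators can be made private by adding noise to each of their steps, but the sample size then tends to grow with the number of steps. Avoiding this loss takes a different algorithm. Kamath et al. (2019) found such algorithms for product distributions and Gaussians.

We study the next case, tree-structured distributions, where the dependence structure must be learned too. Chow and Liu (1968) fit these models by a maximum spanning tree of mutual informations. For a fixed alphabet, their algorithm needs $\tilde O(n)$ examples (Daskalakis and Pan, 2021; Bhattacharyya et al., 2021). Private variants underlie PrivBayes (Zhang et al., 2014) and the winning approach in the NIST synthetic data contest (McKenna et al., 2021).

Two routes to a private guarantee are available. Private hypothesis selection (Bun et al., 2019) needs $\tilde O(n)$ examples, but enumerates exponentially many models. Private spanning tree algorithms are efficient, but lose $\tilde\Theta(n^{3/2})$ times the sensitivity of an edge weight, and this is tight (Pagh et al., 2025). They therefore lead to sample sizes of order $n^{3/2}$. Work on private Markov random fields (Zhang et al., 2020) assumes bounded interactions and aims at parameter or graph recovery. To our knowledge, it has remained open whether polynomial time and $\tilde O(n)$ examples are compatible under DP. We show that they are.

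Our starting point is the work of Nock and Henecka (2020) on decision trees. They observe that the curvature of a greedy criterion controls both its progress and its sensitivity. They then introduce a one-parameter family of criteria and make the parameter proportional to the current error, which they call *objective calibration*. Our greedy algorithm for density estimation has a similar schedule: its criterion is fixed, but the scale of its exponential mechanism is tuned to a bound on the current error.

**The first contribution** locates the obstacle. We prove that private learning in KL divergence needs $\Omega(n^{3/2})$ examples, whatever the running time. No analysis that bounds the KL error, as the usual analysis of Chow–Liu does, can therefore succeed.

**The second contribution** is a criterion for local changes to a tree model. It subtracts from the gain in log-likelihood a multiple of the squared changes caused to individual examples. These same squares determine the privacy loss.

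**The third contribution** shows that this penalty does not obstruct progress. The proof matches the edges of two spanning trees so that the resulting exchanges fall into $O(\log n)$ mutually compatible classes.

**The fourth contribution** is the calibrated algorithm. With probability at least $1-1/m$, it returns a tree model $Q$ with
$$H^2(P,Q)=O\!\left(\frac{nk^2\,\ln^{5/2}(mnk)\,\ln(1/\delta)}{\varepsilon m}\right).$$
We prove a lower bound that matches this up to the logarithmic factors.

Definitions are in §2, the lower bounds in §3, the criterion in §4, its progress guarantee in §5 and the algorithm in §6. We conclude in §7. All proofs are in the appendix.

## 2 Definitions

▷ **Tree models.** Let $n,k,m\ge2$, let $[n]=\{1,\dots,n\}$, and let $\Sigma$ be an alphabet of size $k$. For a distribution $Q$ on $\Sigma^n$ and $Z\subseteq[n]$, write $Q_Z$ for the marginal on $Z$. We say that $Q$ is *Markov* on a spanning tree $T$ of $[n]$ if, with $T$ rooted at vertex $1$,
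$$Q(x)=Q_1(x_1)\prod_{v\ne1}Q(x_v\mid x_{\mathrm{parent}(v)}).\tag{1}$$
The pair $(T,Q)$ is a *tree model*. For positive $Q$, this is equivalent to
$$Q(x)=\prod_vQ_v(x_v)\prod_{e\in T}\phi_e(x),\qquad \phi_{uv}(x)=\frac{Q_{uv}(x_u,x_v)}{Q_u(x_u)Q_v(x_v)}.\tag{2}$$
The marginal on a subtree is given by (2) restricted to that subtree.

▷ **Learning.** The sample $x^1,\dots,x^m$ is drawn i.i.d. from $P$, which is Markov on an unknown tree $T^*$ and may have zeros. The squared Hellinger distance is $H^2(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}$. Total variation satisfies $\mathrm{TV}\le\sqrt2H$. The *excess loss* of $Q$ on $S\subseteq[m]$ is
$$E(S,Q)=\sum_{i\in S}\ln\frac{P(x^i)}{Q(x^i)}.$$

▷ **Grid.** Put $G=2mnk$ and $L=2\ln G\ge5$. A *grid vector* is a distribution on $\Sigma$ whose entries are positive multiples of $1/G$. A *grid kernel* is a conditional distribution whose rows are grid vectors.

To *round* a distribution $q$ on $\Sigma$, give each $y$ the mass $(\lfloor(G-k)q(y)\rfloor+1)/G$ and put the remainder on a fixed symbol. The result $\tilde q$ satisfies
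$$\tilde q\ge(1-k/G)\,q\ge e^{-1/(mn)}q.\tag{3}$$
A tree model is rounded by rounding every row of every factor in (1), which gives $\tilde Q\ge e^{-1/m}Q$. Let $\mathcal Q$ be the set of tree models in which all these rows are grid vectors. Then $|\mathcal Q|\le n^nG^{nk^2}\le e^{nk^2L}$.

▷ **Differential privacy.** Two samples are neighbors if they differ in one example. An algorithm is $(\varepsilon,\delta)$-DP if its output laws $p,q$ on any two neighbors satisfy $p(A)\le e^\varepsilon q(A)+\delta$ for every event $A$. We assume $0<\varepsilon\le1$ and $0<\delta\le1/2$. The *exponential mechanism* (McSherry and Talwar, 2007) at scale $\theta$ picks a candidate with probability proportional to $\exp(\theta\cdot\text{score})$. Running times count arithmetic operations, evaluations of $\exp$ and $\ln$, and biased coin flips.

## 3 The Privacy vs Likelihood Dilemma for Tree Models

For a fixed alphabet and no privacy, the best KL and squared Hellinger errors are both $\tilde\Theta(n/m)$. The next theorem, together with our upper bound, shows that privacy separates them.

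**Theorem 1.** *There is a constant $c>0$ such that the following holds for every $(\varepsilon,\delta)$-DP algorithm that outputs an arbitrary distribution $Q$.*

*(i) If $\delta\le\varepsilon$, some tree-structured $P$ has $\mathbb E\,H^2(P,Q)\ge c\min\{1,\ nk^2/(\varepsilon m)\}$.*

*(ii) If $\delta\le\varepsilon/(5\sqrt n)$, some tree-structured $P$ with $k=2$ has $\mathbb E\,\mathrm{KL}(P\|Q)\ge c\min\{n,\ n^{3/2}/(\varepsilon m)\}$.*

The proofs apply two standard methods: the private Assouad argument (Acharya et al., 2021) and fingerprinting (Bun et al., 2014; Dwork et al., 2015).

The instance for (ii) is a star whose center rarely takes one of its values. The few examples with that value carry information about all the leaves at once. A private learner cannot afford to fit them, and Hellinger distance allows it to give them up. An efficient learner must recognize such examples without knowing the tree.

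## 4 The Penalized Likelihood Criterion

**Definition 2.** A *move* $o$ at $(T,Q)\in\mathcal Q$ replaces $Q$ by $Qe^{\Delta_o}$. There are three kinds.

- The *idle move* has $\Delta_o=0$.
- A *vertex move* consists of a vertex $v$ and a grid vector $\nu$. It has $\Delta_o(x)=\ln\big(\nu(x_v)/Q_v(x_v)\big)$.
- An *edge move* consists of an edge $e\in T$, vertices $a,b$ in different components of $T-e$, and a grid kernel $K$. It replaces $T$ by $T-e+ab$, and has
$$\Delta_o(x)=\ln\frac{K(x_b\mid x_a)}{Q_b(x_b)\,\phi_e(x)}.\tag{4}$$

Each move produces a tree model. For an edge move, let $A\ni a$ and $A'\ni b$ be the two components. By (2), the new distribution is $Q_A(x_A)K(x_b\mid x_a)Q_{A'}(x_{A'}\mid x_b)$.

Every vertex marginal of a model in $\mathcal Q$ is at least $1/G$, and $1/G\le\phi_e\le G$. Hence
$$|\Delta_o(x)|\le L,\qquad \#\{\text{moves}\}\le n^3G^{k^2}\le e^{k^2L}.\tag{5}$$

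**Definition 3.** Let $\alpha=1/(48L^2)$ and $\psi_\alpha(z)=z-\alpha z^2$. For $S\subseteq[m]$, put
$$\mathrm{gain}_S(o)=\sum_{i\in S}\Delta_o(x^i),\qquad \mathrm{sq}_S(o)=\sum_{i\in S}\Delta_o(x^i)^2,$$
$$\mathrm{score}_S(o)=\sum_{i\in S}\psi_\alpha(\Delta_o(x^i))=\mathrm{gain}_S(o)-\alpha\,\mathrm{sq}_S(o).$$

The quadratic term does not reduce the worst-case sensitivity, which remains of order $L$. It controls the sensitivity of the moves actually selected, because a move with nonnegative score has $\mathrm{sq}_S\le\mathrm{gain}_S/\alpha$. We will see that an example loses privacy only through its share of $\mathrm{sq}_S$ on these moves.

## 5 Greedy Progress with the Penalized Criterion

It is classical that the edges of $T^*$ can be matched to those of $T$ so that each single exchange yields a spanning tree (Brualdi, 1969). The gains of these exchanges add up to roughly the excess loss. Their squares could be much larger, however, because the changes caused to one example can cancel.

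If any subset of the exchanges could be performed at once, averaging over subsets would give a distribution of the form $Q\prod(1+e^{\Delta})/2$. Its logarithm contains the sum of squares, and it cannot fit the sample much better than $P$ does. This would bound the squares. Such a matching exists in strongly base orderable matroids, but graphic matroids need not have that property; see Bérczi and Schwarcz (2024) for other relaxations. We show that logarithmically many classes are enough.

**Theorem 4.** *Let $T,T^*$ be spanning trees of $[n]$. There exist*

- *an orientation $(a_f,b_f)$ of each $f\in T^*$,*
- *a bijection $f\mapsto e_f$ from $T^*$ to $T$ such that $e_f$ separates $a_f$ from $b_f$ in $T$, and*
- *a partition of $T^*$ into at most $2\log_2n$ classes,*

*with the following property. Let $(T,Q)\in\mathcal Q$, let $(K_f)_{f\in T^*}$ be grid kernels, and let $\Delta_f$ be the function (4) of the move $(e_f,a_f,b_f,K_f)$. For each class $\mathcal C$ there are a set $Y\subseteq[n]$ and positive distributions $(\nu_v)_{v\in Y}$ on $\Sigma$ such that*
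$$R(x)=Q(x)\prod_{f\in\mathcal C}\frac{1+e^{\Delta_f(x)}}2\prod_{v\in Y}\frac{Q_v(x_v)}{\nu_v(x_v)}\tag{6}$$
*is a probability distribution.*

Fix one such construction for each $T$, with $T^*$ the true tree. Let $\mathcal F$ contain, for every $(T,Q)\in\mathcal Q$:

- the distribution $Q$;
- the distribution $\sqrt{PQ}/(1-H^2(P,Q))$;
- the distribution (6), for every class and every choice of kernels.

This family does not depend on the sample. Its size is at most
$$|\mathcal Q|\,\big(2+2\log_2n\cdot G^{k^2(n-1)}\big)\le e^{2nk^2L}.$$

**Definition 5.** A set $S\subseteq[m]$ is *$\Gamma$-regular* if $E(S,R)\ge-\Gamma$ for all $R\in\mathcal F$.

Regularity plays the role that a weak learning assumption plays in boosting. It is not an extra hypothesis: with high probability, it holds simultaneously for all sets that omit few examples. This matters because the algorithm discards examples, after which the remaining data are no longer tree-structured.

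**Theorem 6.** *Let $\Gamma\ge3$ and let $S$ be $\Gamma$-regular. At every $(T,Q)\in\mathcal Q$,*
$$\max_o\ \mathrm{score}_S(o)\ \ge\ \frac{E(S,Q)-4\Gamma}{8n}.$$

## 6 Privacy and Progress: Calibrating the Criterion

Set
$$s=\frac{4\ln(1/\delta)}{\varepsilon},\qquad \rho=\frac{\varepsilon}{128s},\qquad \Lambda=2^{16}nk^2sL^{5/2},\qquad \tau=\lceil8nL\rceil,$$
and, for $0\le t\le\tau$,
$$\Lambda_t=\Lambda\Big(1-\frac1{16n}\Big)^{t-\tau},\qquad \theta_t=\frac{64nk^2L}{\Lambda_t}.\tag{7}$$
The public sequence $\Lambda_t$ decreases to $\Lambda$. It will bound the excess loss at step $t$.

> **Algorithm.** Let $Q^{(0)}$ be the uniform distribution, on a fixed tree. Give every example an account equal to $0$. For $t=0,\dots,\tau-1$:
>
> 1. Let $S_t$ be the set of examples whose account is below $\rho$. The others are *retired*.
> 2. Draw a move $o_t$ at the current model with probability proportional to $\exp(\theta_t\,\mathrm{score}_{S_t}(o))$.
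> 3. Add $\theta_t^2\Delta_{o_t}(x^i)^2$ to the account of each $i\in S_t$.
> 4. Apply $o_t$ and round, to obtain $Q^{(t+1)}$ and its tree.
>
> Return $Q^{(\tau)}$ and its tree.

▷ **Calibration.** In terms of $u=\theta_t\Delta_o(x^i)$, an example contributes $u-\alpha_tu^2$ to the exponent in Step 2. Here $\alpha_t=\alpha/\theta_t$ is proportional to $\Lambda_t$. The curvature thus decreases with the error, as in Nock and Henecka (2020). We use a public bound on the error, so the tuning costs no privacy.

▷ **Privacy.** Charging examples separately and retiring them is a known idea. It appears in private set cover (Gupta et al., 2010), individual filters (Feldman and Zrnic, 2021), and refinements of the sparse vector technique (Kaplan et al., 2021; Cohen and Lyu, 2023). We need a version for signed scores in which only the selected move is charged, and we prove it directly.

**Theorem 7.** *The algorithm is $(\varepsilon,\delta)$-DP on all inputs, and runs in time polynomial in $m,n,k$.*

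▷ **Accuracy.** The following is our main result.

**Theorem 8.** *For every tree-structured $P$, with probability at least $1-1/m$,*
$$H^2\big(P,Q^{(\tau)}\big)\le\frac{\Lambda}{m}.$$

Thus $\tilde O(nk^2\ln(1/\delta)/(\varepsilon\xi^2))$ examples suffice for Hellinger or total variation distance $\xi$. For Hellinger distance, Theorem 1(i) shows that this is optimal up to logarithmic factors.

## 7 Conclusion

Tree-structured distributions with unknown structure can be learned privately, in polynomial time, at the optimal Hellinger rate up to logarithms. The $n^{3/2}$ cost of private Chow–Liu is necessary for KL divergence and avoidable for Hellinger and total variation distance.

The result is theoretical: the constants are large, and we report no experiments. We do not obtain pure DP. For total variation with $\varepsilon\ll1$, we also do not reach the sample size $\tilde O(nk^2/\xi^2+nk^2/(\varepsilon\xi))$ of exponential-time hypothesis selection. Both questions remain open for efficient algorithms.

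# Appendix

Sections A to E prove Theorems 1, 4, 6, 7 and 8, in that order.

## A Proof of Theorem 1

▷ **Part (i).** Group the variables into $\lfloor n/2\rfloor$ independent pairs, and make any remaining variable constant. Among the $k^2$ values of each pair, choose one default value and $h=\lfloor(k^2-1)/2\rfloor$ disjoint couples of other values. There are $N=h\lfloor n/2\rfloor\ge nk^2/12$ couples in all.

Let $p=\min\{1/(2N),1/(4\varepsilon m)\}$. For $\sigma\in\{0,1\}^N$, define $P_\sigma$ by giving probability $p$ to value $\sigma_j$ of couple $j$, and probability $1-hp$ to each default. This distribution is tree-structured.

Let $y^{j,b}\in\Sigma^n$ be the point that is default everywhere except that it takes value $b$ of couple $j$. Then
$$P_\sigma(y^{j,\sigma_j})\ge p(1-Np)\ge p/2,\qquad P_\sigma(y^{j,1-\sigma_j})=0.$$
Let $\hat\sigma_j$ maximize $Q(y^{j,b})$ over $b$. Suppose $\hat\sigma_j\ne\sigma_j$. Since $(\sqrt u-\sqrt w)^2+w\ge u/2$, these two points contribute at least $p/4$ to $\sum_x(\sqrt{P_\sigma}-\sqrt Q)^2=2H^2$. Hence
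$$H^2(P_\sigma,Q)\ge\frac p8\,\#\{j:\hat\sigma_j\ne\sigma_j\}.$$

The output laws on neighboring samples are within total variation $1-e^{-\varepsilon}+\delta\le2\varepsilon$. If $\sigma$ and $\sigma'$ differ in one bit, their samples can be coupled to differ in $mp$ examples on average. Their output laws are then within $2\varepsilon mp\le1/2$. For uniform $\sigma$, each bit is therefore wrong with probability at least $1/4$. This gives $\mathbb E H^2\ge Np/32$.

▷ **Part (ii).** Put $d=n-1$ and $p=\min\{1,\sqrt d/(12\varepsilon m)\}$. Draw $\mu$ uniformly from $[-1,1]^d$. Under $P_\mu$, an example is a pair $(z,w)$. The center $z\in\{0,1\}$ equals $1$ with probability $p$. Given $z$, the leaves $w_j\in\{\pm1\}$ are independent with means $z\mu_j$.

Define
$$v_j=\mathbb E_{w_{<j}\sim P_\mu(\cdot\mid z=1)}\ \mathbb E_Q[w_j\mid z=1,w_{<j}]\in[-1,1],$$
where undefined conditional means are set to $0$. Thus $v_j$ is a function of $Q$ and $\mu_{<j}$ only. The chain rule, Pinsker's inequality and Jensen's inequality give
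$$\mathrm{KL}(P_\mu\|Q)\ge\frac p2\|\mu-v\|^2.\tag{8}$$

Differentiating the probability of the sample with respect to $\mu_j$ gives
$$(1-\mu_j^2)\,\partial_{\mu_j}\mathbb E[v_j\mid\mu]=\mathbb E\Big[v_j\sum_iz^i(w^i_j-\mu_j)\ \Big|\ \mu\Big].$$
Integrate by parts in $\mu_j$ and sum over $j$:
$$2\,\mathbb E\langle\mu,v\rangle=\sum_i\mathbb E\big[z^i\langle v,w^i-\mu\rangle\big].\tag{9}$$

Condition on $\mu$ and on $z^i=1$, and let $X=\langle v,w^i-\mu\rangle$. Define $X'$ in the same way, but with $v$ computed from a run in which example $i$ is replaced by a fixed point. Then $X'$ has mean zero and variance at most $d$, so $\mathbb EX'_+=\mathbb EX'_-\le\sqrt d/2$. Both variables are bounded by $2d$ in absolute value. Applying privacy to their positive and negative parts gives
$$\mathbb EX\le(e^\varepsilon-e^{-\varepsilon})\frac{\sqrt d}2+4d\delta\le2\varepsilon\sqrt d.$$

By (9), $2\,\mathbb E\langle\mu,v\rangle\le2mp\varepsilon\sqrt d\le d/6$. Since $\mathbb E\|\mu\|^2=d/3$, we get $\mathbb E\|\mu-v\|^2\ge d/6$. By (8), $\mathbb E\,\mathrm{KL}\ge pd/12$. ∎

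## B Proof of Theorem 4

▷ **Zones.** We use the centroid decomposition of $T$. The only *zone* of level $1$ is $[n]$. In each zone $Z$, choose a vertex $c_Z$ such that every component of $T[Z]-c_Z$ has at most $|Z|/2$ vertices. Call these components *branches*. The branches with at least two vertices are the zones of the next level. There are at most $\log_2n$ levels, and the zones of one level are disjoint subtrees.

Number the branches of $Z$ from $1$. The *rank* of a vertex in $Z$ is the number of its branch, and $c_Z$ has rank $0$. For $f\in T^*$, let $Z(f)$ be the smallest zone containing both ends of $f$. The two ends have different ranks in $Z(f)$.

▷ **Orientation.** Start from $T^*$ and process its edges one at a time, maintaining a spanning tree. To process $f$, delete it from the current tree. Exactly one end of $f$ is then disconnected from $c=c_{Z(f)}$. Call that end $b_f$, call the other end $a_f$, and insert the edge $f^\circ=\{b_f,c\}$.

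This yields a spanning tree $T^\circ$. It is partitioned into the stars $T^\circ_Z=\{f^\circ:Z(f)=Z\}$.

▷ **Bijection.** We use the determinant argument of Greene and Magnanti (1975). Represent an edge $uv$ by the vector $\pm(\mathbf 1_u-\mathbf 1_v)$. Spanning trees are then bases of the zero-sum subspace of $\mathbb R^n$, so the matrix expressing $T^\circ$ in the basis $T$ is nonsingular. The Laplace expansion of its determinant along the row blocks $T^\circ_Z$ has a nonzero term. Hence $T$ has a partition into sets $T_Z$ such that each square block $(T^\circ_Z,T_Z)$ is nonsingular.

The rows in $T^\circ_Z$ are supported on $T[Z]$. It follows that $T_Z\subseteq T[Z]$, and that $T[Z]-T_Z+T^\circ_Z$ is a spanning tree of $Z$.

Consider the $|T_Z|$ components of $T[Z]-T_Z$ that do not contain $c_Z$. The star $T^\circ_Z$ has $|T_Z|$ edges and reconnects all of them. So each contains $b_f$ for exactly one $f$ with $Z(f)=Z$. Root $T[Z]$ at $c_Z$, and let $e_f\in T_Z$ be the edge directly above the component containing $b_f$.

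The map $f\mapsto e_f$ is a bijection from $T^*$ to $T$. The edge $e_f$ lies on the path from $b_f$ to $c_Z$, which is part of the path from $b_f$ to $a_f$. So it separates $a_f$ from $b_f$.

▷ **Classes.** Classify $f$ by the level of $Z(f)$ and by the sign of $\mathrm{rank}(a_f)-\mathrm{rank}(b_f)$. This gives at most $2\log_2n$ classes.

Fix a class $\mathcal C$ and a zone $Z$ of its level, and put $\mathcal C_Z=\{f\in\mathcal C:Z(f)=Z\}$. Let $A\subseteq\mathcal C_Z$. Deleting the edges $e_f$, $f\in A$, splits $Z$ into a piece $Z_0\ni c_Z$ and one piece $Z_f$ directly below each $e_f$. The piece $Z_f$ contains $b_f$, and all its vertices have the rank of $b_f$. By (2) and (4),
$$Q_Z(x_Z)\prod_{f\in A}e^{\Delta_f(x)}=Q_{Z_0}(x_{Z_0})\prod_{f\in A}K_f(x_{b_f}\mid x_{a_f})\,Q_{Z_f}(x_{Z_f}\mid x_{b_f}).\tag{10}$$

List $Z_0$ first. List the other pieces by increasing rank if the sign of the class is negative, and by decreasing rank otherwise. Each $a_f$ then lies in a piece listed before $Z_f$. So (10) describes a sequential sampling procedure, and it is a distribution on $\Sigma^Z$. Averaging over all $A\subseteq\mathcal C_Z$ shows that
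$$R^Z=Q_Z\prod_{f\in\mathcal C_Z}\frac{1+e^{\Delta_f}}2$$
is a positive distribution on $\Sigma^Z$.

▷ **Gluing.** Now root $T$ at vertex $1$. For each zone $Z$ of this level, let $r_Z$ be its vertex nearest the root. The factors of (1) indexed by $Z\setminus\{r_Z\}$ multiply to $Q_Z(x_Z\mid x_{r_Z})$. Replace this product by $R^Z(x_Z\mid x_{r_Z})$, in all these zones.

The result is a distribution: sample from the root downwards, drawing all of $Z\setminus\{r_Z\}$ immediately after $r_Z$. It equals (6), with $Y$ the set of the distinct vertices $r_Z$ and $\nu_{r_Z}$ the marginal of $R^Z$ at $r_Z$. ∎

## C Proof of Theorem 6

Write $E=E(S,Q)$. If $E\le4\Gamma$, the idle move suffices. Assume $E>4\Gamma\ge12$. We find a move with score at least $E/(8n)$.

The function $\ln\cosh(u)/u^2$ is nonincreasing for $u>0$, and $\ln\cosh(L/2)\ge L/2-\ln2\ge L/4$. Therefore
$$\ln\frac{1+e^z}2=\frac z2+\ln\cosh\frac z2\ \ge\ \frac z2+\frac{z^2}{4L}\qquad(|z|\le L).\tag{11}$$

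Let $\hat P$ be the empirical distribution of the examples in $S$. Define
$$D_v=\sum_{i\in S}\ln\frac{\hat P_v(x^i_v)}{Q_v(x^i_v)}=\max_\nu\sum_{i\in S}\ln\frac{\nu(x^i_v)}{Q_v(x^i_v)}\ge0,\qquad D=\sum_vD_v,\tag{12}$$
where the maximum is over all distributions on $\Sigma$.

**Case 1: $D>E/4$.** Choose $v$ with $D_v>E/(4n)$. Take the vertex move in which $\nu$ is the rounding of $\hat P_v$. By (3), its gain is at least $D_v-1/n>0$.

Apply (12) to the distribution $(Q_v+\nu)/2$ and use (11). This gives $\mathrm{gain}_S/2+\mathrm{sq}_S/(4L)\le D_v$, so $\alpha\,\mathrm{sq}_S\le D_v/6$. The score is therefore at least
$$\frac56D_v-\frac1n\ \ge\ \frac{5E/24-1}{n}\ \ge\ \frac E{8n}.$$

**Case 2: $D\le E/4$.** Take the $n-1$ moves of Theorem 4, with $K_f$ the row-wise rounding of $\hat P(x_{b_f}\mid x_{a_f})$. Undefined rows are chosen arbitrarily. Let $g$ be the sum of their gains and $V$ the sum of their values of $\mathrm{sq}_S$.

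Let $P^\dagger$ be the distribution (1) on $T^*$ whose factors are those of $\hat P$. It maximizes the likelihood of $S$ factor by factor. Since $P$ is also Markov on $T^*$,
$$\sum_{i\in S}\ln P^\dagger(x^i)\ge\sum_{i\in S}\ln P(x^i).$$

Let $x$ be an example in $S$. Then $P^\dagger(x)$ has the form (2) with the marginals of $\hat P$. Since $f\mapsto e_f$ is a bijection, (3) and (4) give
$$\sum_f\Delta_f(x)\ \ge\ \ln\frac{P^\dagger(x)}{Q(x)}-\sum_v\ln\frac{\hat P_v(x_v)}{Q_v(x_v)}+\sum_f\ln\frac{\hat P_{b_f}(x_{b_f})}{Q_{b_f}(x_{b_f})}-\frac1m.$$
Summing over $S$ yields
$$g\ \ge\ E-D+\sum_fD_{b_f}-1\ \ge\ E/2.\tag{13}$$

Fix a class $\mathcal C$, with its distribution $R\in\mathcal F$ from (6). Regularity and (12) give
$$\sum_{f\in\mathcal C}\sum_{i\in S}\ln\frac{1+e^{\Delta_f(x^i)}}2=E-E(S,R)+\sum_{v\in Y}\sum_{i\in S}\ln\frac{\nu_v(x^i_v)}{Q_v(x^i_v)}\le E+\Gamma+D\le\frac32E.$$
There are at most $2\log_2n\le2L$ classes. Summing over them and applying (11) gives $g/2+V/(4L)\le3LE$. Since $g\ge0$, we have $V\le12L^2E$, that is, $\alpha V\le E/4$.

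By (13), the $n-1$ scores sum to $g-\alpha V\ge E/4$. One of them is at least $E/(4n)$. ∎

## D Proof of Theorem 7

▷ **Privacy.** We show that the whole transcript $(o_0,\dots,o_{\tau-1})$ is private. The output is a function of it.

The parameters satisfy $s\ge s\varepsilon\ge2$ and $\theta_tL\le1/(8s)$. One step therefore adds at most $1/(64s^2)\le\rho$ to an account, so no account ever exceeds $2\rho$.

The transcript before step $t$ determines the current model and the available moves. Together with the value $x$ of an example, it also determines that example's account. Let $I_t(x)\in\{0,1\}$ indicate that this account is below $\rho$.

Take two neighbors, in which the differing example is $x$ and $x'$ respectively. Let $p,q$ be their transcript laws, and let $p_t,q_t$ be the laws of $o_t$ given a common past. The shared examples contribute equally to both scores. Hence
$$\frac{p_t(o)}{q_t(o)}=\frac{e^{g_t(o)}}{\mathbb E_{q_t}e^{g_t}},\qquad g_t(o)=\theta_t\big[I_t(x)\psi_\alpha(\Delta_o(x))-I_t(x')\psi_\alpha(\Delta_o(x'))\big].$$

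For $|z|\le L$ we have $|\psi_\alpha(z)|\le2|z|$. Thus $|sg_t|\le4s\theta_tL\le1/2$. Also, $g_t(o_t)^2$ is at most $8$ times the sum of the amounts added to the two accounts at step $t$. On every transcript, therefore,
$$\sum_tg_t(o_t)^2\le32\rho=\frac{\varepsilon}{4s}.\tag{14}$$

The inequality $e^{u-u^2}\le1+u$ for $u\ge-1/2$, followed by Jensen's inequality, gives
$$\mathbb E_{q_t}e^{sg_t-s^2g_t^2}\le1+s\,\mathbb E_{q_t}g_t\le e^{s\mathbb E_{q_t}g_t}\le\big(\mathbb E_{q_t}e^{g_t}\big)^s.$$
So the running product of the factors $(p_t(o_t)/q_t(o_t))^se^{-s^2g_t(o_t)^2}$ is a supermartingale under $q$. With (14), this gives $\mathbb E_q(p/q)^s\le e^{s\varepsilon/4}$. By Markov's inequality,
$$p\{p/q>e^\varepsilon\}\le e^{-(s-1)\varepsilon}\,\mathbb E_q(p/q)^s\le e^{-s\varepsilon/4}=\delta.$$
This implies $(\varepsilon,\delta)$-DP.

▷ **Running time.** There are $O(nL)$ steps. Computing marginals, applying a move, re-rooting and rounding all take polynomial time on a tree. It remains to sample a move without enumerating the kernels.

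Fix $(e,a,b)$. Grouping the examples by $(x_a,x_b)$ writes the score as $\sum_{y,z}h_{yz}(K(z\mid y))$. Each function $h_{yz}$ can be tabulated at its $G$ possible arguments. The sampling weight factorizes over the entries of $K$, and the only constraint is that each row sums to $1$. Dynamic programming over partial row sums computes the total weight, and samples $K$, in $O(k^2G^2)$ operations.

Vertex moves are handled in the same way. We first choose among the $O(n^3)$ move types according to their total weights, and then sample the parameters. ∎

## E Proof of Theorem 8

Put $\Gamma=\Lambda/32$ and $B=\lfloor\Gamma/(2L)\rfloor$. We use the bounds $\Gamma\ge20nk^2L^2$, $\tau\le9nL$ and $m\tau+1\le e^L$.

▷ **Three events.**

- **(a)** Every $S\subseteq[m]$ that omits at most $B$ examples is $\Gamma$-regular.
- **(b)** For every possible sequence of moves, every $A\subseteq[m]$ with $|A|\le B$, and all times $t_i\in[\tau]$,
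$$\sum_{i\in A}\ln\frac{Q^{(t_i)}(x^i)}{P(x^i)}\le\Gamma.$$
- **(c)** At every step $t$, the score of $o_t$ is within $\Lambda_t/(32n)$ of the maximum.

For a fixed set of indices and fixed distributions $R_i$, the product $\prod_iR_i(x^i)/P(x^i)$ has mean at most $1$. It exceeds $e^\Gamma$ with probability at most $e^{-\Gamma}$. Event (a) involves at most $e^{2nk^2L}(m+1)^B$ such products. A sequence of moves determines the models $Q^{(t)}$, so by (5), event (b) involves at most $e^{\tau k^2L}(m\tau+1)^B$ of them. Hence (a) or (b) fails with probability at most $2e^{9nk^2L^2-\Gamma/2}\le1/(2m)$.

Next, $\theta_t\Lambda_t/(32n)=2k^2L$, and there are at most $e^{k^2L}$ moves. So (c) fails with probability at most $\tau e^{-k^2L}\le1/(2m)$. From now on, assume that all three events hold.

▷ **A potential.** For a retired example $i$, let $t_i$ be the first time with $i\notin S_{t_i}$. The set $S_\tau$ is defined from the final accounts. Put
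$$W_t=\sum_{i\notin S_t}\Big(\ln\frac{Q^{(t_i)}(x^i)}{P(x^i)}\Big)_+,$$
$$U_t=E(S_t,Q^{(t)})-W_t+2\Gamma,\qquad U'_{t+1}=E(S_t,Q^{(t+1)})-W_t+2\Gamma.$$
Retiring examples raises the excess loss by at most the increase in $W$, so $U_{t+1}\le U'_{t+1}$.

We prove by induction that, for all $t\le\tau$,
$$m-|S_t|\le B\qquad\text{and}\qquad U_t\le\Lambda_t.\tag{15}$$
At $t=0$ no example is retired, and $U_0\le mn\ln k+2\Gamma\le G\Lambda\le\Lambda_0$.

▷ **Progress.** Suppose that (15) holds up to time $t<\tau$. By (b), $0\le W_t\le\Gamma$. By (a), $S_t$ is $\Gamma$-regular. Consequently
$$U_t\ge0,\qquad U'_{t+1}\ge0,\qquad E(S_t,Q^{(t)})\ge U_t-2\Gamma.$$
Theorem 6 and (c) now give
$$\mathrm{score}_{S_t}(o_t)\ge\frac{U_t-6\Gamma}{8n}-\frac{\Lambda_t}{32n}.$$

Write $V_t=\mathrm{sq}_{S_t}(o_t)$. The move lowers the excess loss on $S_t$ by its score plus $\alpha V_t$, and rounding raises it by at most $1$. Since $3\Gamma/(4n)+1\le\Gamma/n\le\Lambda_t/(32n)$, we obtain
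$$U'_{t+1}+\alpha V_t\le\Big(1-\frac1{8n}\Big)U_t+\frac{\Lambda_t}{16n}.\tag{16}$$
In particular, $U_{t+1}\le(1-\frac1{16n})\Lambda_t=\Lambda_{t+1}$.

▷ **Few examples retire.** Inequality (16) holds at every step $j\le t$. Divide it by $\Lambda_{j+1}^2$, and use
$$1-\frac1{8n}\le\Big(1-\frac1{16n}\Big)^2,\qquad \frac1{\Lambda_{j+1}}-\frac1{\Lambda_j}=\frac1{16n\Lambda_{j+1}}.$$
This gives
$$\frac{U'_{j+1}+\alpha V_j}{\Lambda_{j+1}^2}\le\frac{U_j}{\Lambda_j^2}+2\Big(\frac1{\Lambda_{j+1}}-\frac1{\Lambda_j}\Big).$$
Sum over $j\le t$, using $U_{j+1}\le U'_{j+1}$, $U_0\le\Lambda_0$ and $U'_{t+1}\ge0$. The sum telescopes to
$$\alpha\sum_{j\le t}\frac{V_j}{\Lambda_j^2}\le\frac2\Lambda.$$
By (7), the total of all accounts after step $t$ is
$$\sum_{j\le t}\theta_j^2V_j\le\frac{2(64nk^2L)^2}{\alpha\Lambda}.$$
Each retired example holds at least $\rho$, and $1/\rho=128s/\varepsilon\le64s^2$. Therefore
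$$m-|S_{t+1}|\le\frac{2^{25}(nk^2s)^2L^4}{\Lambda}\le\frac{\Lambda}{64L}=\frac{\Gamma}{2L}.$$
The left side is an integer, so it is at most $B$. This completes the induction.

▷ **From likelihood to Hellinger distance.** Let $Q=Q^{(\tau)}$, $S=S_\tau$ and $h=H^2(P,Q)$. By (15) and (b), $E(S,Q)\le U_\tau\le\Lambda$.

We finish with the usual argument for maximum likelihood. The distribution $R=\sqrt{PQ}/(1-h)$ belongs to $\mathcal F$, and $S$ is $\Gamma$-regular. Thus
$$-\Gamma\le E(S,R)=\frac12E(S,Q)+|S|\ln(1-h)\le\frac\Lambda2-|S|\,h.$$
Since $h\le1$ and $m-|S|\le B$, we conclude that $mh\le\Lambda/2+\Gamma+B\le\Lambda$. ∎
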